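# Optimal truncation of wavelet series in additive regression with finite-variance heteroscedastic errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wavelet series estimator of an additive regression function requires one truncation level for each of its $p$ components. We construct a randomized, data-driven choice of these levels whose expected sum of squared errors at the design points is at most $R^*+C(\sqrt{pR^*}+p)$, where $R^*$ is the risk of the best fixed choice. The design and $p$ are arbitrary. The errors are independent and centred, with unknown and unequal variances bounded above and with first absolute moments bounded below. No moment beyond the second is needed. The regression function is bounded, as is the sum of the squared total variations of its components. The constant $C$ depends only on these bounds, which the rule does not use. A lower bound for Haar series with Gaussian errors shows that the order of the remainder cannot be improved by any truncation rule. If the squared errors are uniformly integrable and $R^*/p\to\infty$, the rule is asymptotically optimal. Generalized cross-validation, in contrast, can be inconsistent under heteroscedasticity.

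**Keywords:** WAVELET SERIES; ADDITIVE MODEL; ORACLE INEQUALITY; HETEROSCEDASTICITY; HEAVY TAILS

## 1 Introduction

Additive models owe much of their popularity to the fact that they can be fitted at one-dimensional rates (Stone, 1985). To benefit from this, one must choose a smoothing parameter for every component. When the covariates are dependent these choices interact, and their number grows exponentially with the number $p$ of components. Minimax rates for dependent designs remain an active subject (Ferrere, Gamboa and Loubes, 2026). Our question is a finer one: how close can a data-driven choice come to the best choice for the function at hand?

Amato and Antoniadis (2001) considered least squares wavelet series truncated by generalized cross-validation (GCV). Their Theorem 3 asserts that GCV is asymptotically as good as the best truncation and attains Stone's rate. It is stated for two components, a design density bounded above and below, and heteroscedastic errors with at least eight moments. It rests on the theory of Li (1987) and Andrews (1991), which uses higher moments and, for cross-validation, conditions on the leverages. Andrews also pointed out that under heteroscedasticity GCV needs a condition which series estimators do not satisfy in general.

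Non-asymptotic results are available in several settings. Baraud (2000) treats homoscedastic errors with enough higher moments, under a restriction on the number of models. Navarro and Saumard (2017) obtain leading constants tending to one for heteroscedastic wavelet regression, with bounded responses and polynomially many models. The result closest in form to ours is that of Kneip (1994). For a *totally ordered* family of smoothers and homoscedastic sub-Gaussian errors of known variance, Mallows' criterion has risk at most $R^*+C(\sqrt{R^*}+1)$, where $R^*$ is the smallest risk in the family. Bellec and Yang (2019) obtain smaller remainders for Gaussian errors and finite unions of ordered families, but they average the estimators instead of selecting one. The projections in an additive model are only partially ordered, and they do not commute.

Here we prove the bound $R^*+C(\sqrt{pR^*}+p)$, with no logarithmic factor, for every design and every $p$. The errors are independent and nondegenerate, with bounded but unknown and unequal variances, and they need no further moments. We also show that the remainder has the best possible order. We are not aware of an earlier bound of this form for general sums of $p$ nested families, even with Gaussian errors. Unlike Kneip, we require the regression function to be bounded, with components of bounded variation. This is weaker than the smoothness assumed by Amato and Antoniadis, and some such condition is unavoidable (Remark 1).

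The construction borrows several ideas. Truncation of summands is from Catoni (2012). Selection by robust pairwise comparisons is used by Birgé (2006) and Lugosi and Mendelson (2020), and the first stage of our rule is in the manner of Lepski (1991). Summing robust estimates along a chaining path appears, for uniform mean estimation, in Bartl and Mendelson (2025). We add a comparison of two projections that needs only second moments, and a way of rounding sums of nested spaces that makes chaining possible for any design.

Section 2 states the results and Section 3 constructs the rule. The assumptions and all proofs are collected in the Appendix.

## 2 Truncation of wavelet series in additive regression models

We observe
$$Y_t=\sum_{i=1}^p m^i(X_t^i)+U_t,\qquad t=1,\dots,n, \tag{1}$$
and write this as $Y=m+U$ in $\mathbb R^n$. The points $X_t\in[0,1]^p$ are fixed and arbitrary; a random design is handled by conditioning. The $U_t$ are independent and centred, with
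$$\sigma_t^2:=EU_t^2\le\sigma_1^2,\qquad E|U_t|\ge\sigma_0>0 .$$
Call $g\in\mathbb R^n$ *additive* if $g_t=\sum_i g^i(X_t^i)$ for some functions $g^i$, and set
$$N(g)=\max\Big\{\max_t|g_t|,\ \inf\Big(\sum_{i=1}^p \mathrm{TV}(g^i)^2\Big)^{1/2}\Big\}.$$
Here TV is total variation on $[0,1]$, and the infimum is over all such representations. This is a norm on the additive vectors. We assume $N(m)\le B$.

For each $i$, let
$$E_{i,0}\subset E_{i,1}\subset\dots\subset E_{i,k_i}$$
be subspaces of $\mathbb R^n$. In the wavelet case they are the successive approximation spaces of a multiresolution analysis (Cohen, Daubechies and Vial, 1993), evaluated at $X_1^i,\dots,X_n^i$. Only the nesting is used, so nested splines and trigonometric series are covered too.

Let $\mathcal J=\prod_i\{0,\dots,k_i\}$. For $J\in\mathcal J$, put $S_J=\sum_iE_{i,J_i}$ and $D_J=\dim S_J$, and let $P_J$ be the orthogonal projector onto $S_J$. The series estimator is $P_JY$. Its squared bias, loss and risk are
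$$b(J)=\|m-P_Jm\|^2,\qquad \Lambda(J)=\|P_JY-m\|^2=b(J)+\|P_JU\|^2,$$
$$R(J)=E\Lambda(J)=b(J)+\sum_t(P_J)_{tt}\sigma_t^2 .$$
Thus $R(J)/n$ is the mean average squared error (MASE). Let $J^*$ minimize $R$ over $\mathcal J$, and let $R^*=R(J^*)$.

A *truncation rule* is a possibly randomized map from the data to $\mathcal J$. We write $\hat J$ for the rule of Algorithm 1 below. It does not depend on $B$, $\sigma_0$ or $\sigma_1$.

**Theorem 1**
*Under Assumptions B.1 and B.2 of the Appendix, for all $n$ and $p$, every design and all nested spaces $E_{i,k}$,*
$$E\Lambda(\hat J)\le R^*+C\big(\sqrt{pR^*}+p\big), \tag{2}$$
*where $C$ depends only on $B$, $\sigma_0$ and $\sigma_1$.*

There is no condition on leverages, on the angles between the component spaces, or on the largest dimension considered.

To see what (2) gives in the setting of Amato and Antoniadis (2001), fix $p$ and let $m^i$ be Hölder of order $\beta_i\ge1$. Use wavelets with more than $\max_i\beta_i$ vanishing moments, and include all resolutions up to order $n^{1/3}$. At resolution $K_i$, the function $m^i$ is approximated uniformly within $O(K_i^{-\beta_i})$. Taking $K_i\asymp n^{1/(2\beta_i+1)}$ gives $R^*=O(n^{1-r})$ with $r=\min_i2\beta_i/(2\beta_i+1)$. Therefore
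$$n^{-1}E\Lambda(\hat J)\le\min_J\mathrm{MASE}(P_JY,m)+O(n^{-(1+r)/2})=O(n^{-r}).$$
So their rate holds for every design and with two moments, and we also obtain a second-order term.

We next consider sequences of problems indexed by $n$, in which $p$, the design, the spaces and the distributions may all change. The following definition is theirs, with the minima taken over all of $\mathcal J$.

**Definition 1**
*A rule $\tilde J$ is asymptotically optimal if $\Lambda(\tilde J)/\min_J\Lambda(J)\to1$ and $R(\tilde J)/R^*\to1$ in probability, and $E\Lambda(\tilde J)/R^*\to1$.*

**Theorem 2**
*Suppose that Assumptions B.1 and B.2 hold with constants not depending on $n$, that the squared errors are uniformly integrable (Assumption B.3), and that $R^*/p\to\infty$. Then $\hat J$ is asymptotically optimal.*

For the lower bound, call a design *balanced to depth $G$* if each coordinate is equally distributed over the dyadic intervals of length $2^{-G}$, and each pair of coordinates over the dyadic squares of side $2^{-G}$. A regular dyadic grid is an example.

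**Theorem 3**
*There are absolute constants $c,C>0$ with the following property. Let the design be balanced to depth $G$, let $E_{i,0},\dots,E_{i,G}$ be the Haar spaces, and let the errors be standard normal. If $1\le L\le G$ and $n\ge C(p2^L)^3$, then for every truncation rule $\tilde J$ there is an additive $m$ such that*
$$N(m)\le1,\qquad R^*\le p2^L,\qquad E\Lambda(\tilde J)\ge R^*+c\,p2^{L/2}.$$

In this setting, Theorems 1 and 3 show that the best worst-case excess risk over $\{N(m)\le1,\ R^*\le\rho\}$ has exact order $\sqrt{p\rho}$, for $\rho=p2^L$. Heavy tails and unknown variances therefore cost only a constant factor in the worst case. Taking $L$ fixed shows that the condition $R^*/p\to\infty$ in Theorem 2 cannot be dropped, for any rule and any sequence $p=p_n$.

The next result explains why we do not use GCV.

**Proposition 1**
*There is a bivariate model satisfying Assumptions A.1–A.6 of Amato and Antoniadis (2001), with conditionally Gaussian heteroscedastic errors, in which the Haar series estimator truncated by GCV is inconsistent.*

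Their Theorem 3 thus needs an additional hypothesis, whereas Theorems 1 and 2 apply to this example.

**Remark 1**
Boundedness of $m$ alone is not enough for (2). Take $p=1$ and the two spaces $\{0\}\subset\mathbb R^n$. Let $\epsilon,\epsilon'$ be independent vectors of random signs, and consider $(m,U)=(\epsilon,2\epsilon')$ and $(m,U)=(2\epsilon',\epsilon)$. In both cases $R^*=n$, and after averaging over $m$ the law of $Y$ is the same. For either choice of space, the losses in the two cases add up to $5n$. Hence every rule has risk at least $5R^*/2$ for some bounded $m$ and some error law satisfying B.1.

## 3 Construction of the truncation rule

### 3.1 Comparing two projections

For an orthogonal projector $P$, let
$$F(P)=\|PY-m\|^2-\|m\|^2=Y^TPY-2m^TPY .$$
This expression is linear in $P$. We need to estimate $F(P)-F(P')$ with exponentially small failure probability.

Draw $\tau_1,\dots,\tau_n$ independently and uniformly from $[0,1]$, independently of the data. For a matrix $A$, define
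$$v_t^+(A)=\sum_{s:\tau_s<\tau_t}A_{ts}Y_s,\qquad v_t^-(A)=\sum_{s:\tau_s>\tau_t}A_{ts}Y_s .$$
Almost surely,
$$m^TAY=m^Tv^+(A)+m^Tv^-(A)+\sum_tA_{tt}m_tY_t. \tag{3}$$
The first two terms can be estimated by truncated martingales, run forwards and backwards in the order given by $\tau$. The random order keeps $v^\pm(A)$ small. This is measured by
$$r_t(P)=v_t^+(P)-\tau_t(PY)_t,\qquad Q(P)=\|r(P)\|^2+\sum_tP_{tt}(1+Y_t^2).$$

Given projectors $P,P'$ and a number $w\ge p$, put $A=P-P'$ and
$$V=\|AY\|^2+Q(P)+Q(P').$$
If $V=0$, then $P=P'=0$ and we set $\hat F_w(P,P')=0$. Otherwise let $u$ be the smallest number of the form $2^k$, $k\in\mathbb Z$, such that $wu^2\ge V$. Write $[y]_u=\max\{-u,\min(y,u)\}$ and
$$\Gamma(P)=\inf_{g\text{ additive}}\Big\{\sum_tP_{tt}(Y_t-g_t)^2+wu\,N(g)^2\Big\}.$$
Our estimate of $F(P)-F(P')$ is
$$\hat F_w(P,P')=Y^TAY-2\sum_t\Big\{[v_t^+(A)Y_t]_u+[v_t^-(A)Y_t]_u+A_{tt}Y_t^2\Big\}+2\Gamma(P)-2\Gamma(P'). \tag{4}$$

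**Remark 2**
Without truncation, (4) equals $-Y^TAY+2\Gamma(P)-2\Gamma(P')$. This is a difference of two Mallows criteria, with $\Gamma(P)$ in place of $\sum_tP_{tt}\sigma_t^2$.

### 3.2 Rounding the truncation levels

For $j\ge0$, define a map $\pi_j:\mathcal J\to\mathcal J$ by constructing $J'=\pi_j(J)$ one coordinate at a time. Suppose that $J'_1,\dots,J'_{i-1}$ are known, and let $W=\sum_{l<i}E_{l,J'_l}$, with $W=\{0\}$ if $i=1$. Put
$$d_i(k)=\dim(W+E_{i,k})-\dim W,\qquad \alpha_i=\lfloor d_i(J_i)/2^j\rfloor .$$
Then $J_i'$ is the largest $k$ with $\lfloor d_i(k)/2^j\rfloor=\alpha_i$. Iterating, set
$$J^{(0)}=\pi_0(J),\qquad J^{(j+1)}=\pi_{j+1}(J^{(j)}),\qquad \Pi_j(J)=P_{J^{(j+1)}}-P_{J^{(j)}} .$$
The spaces $S_{J^{(j)}}$ increase with $j$, so the $\Pi_j(J)$ are mutually orthogonal projectors.

The *level* of $J$ is the smallest integer $L(J)\ge0$ with $D_J\le p2^{L(J)}$. A *candidate* is a pair $c=(J,L)$ with $L\ge L(J)$. We write $\Lambda(c)=\Lambda(J)$ and $\bar P_c=P_{J^{(L)}}$, and we identify $J$ with the candidate $(J,L(J))$. Let $\mathcal C_M$ be the set of candidates with $L\le M$. Define
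$$G(c)=\sum_{0\le j<L}\hat F_{6p(L-j)}\big(0,\Pi_j(J)\big),$$
$$T(c,c')=G(c)-G(c')+\hat F_{6p}(\bar P_c,\bar P_{c'}),$$
$$\mathrm{pen}(c)=\sum_{0\le j<L}2^{-j/2}\big\{\|\Pi_j(J)Y\|^2+Q(\Pi_j(J))\big\}+2^{-L/2}Q(\bar P_c). \tag{5}$$
By linearity of $F$, the statistic $T(c,c')$ estimates $\Lambda(c)-\Lambda(c')$.

### 3.3 The rule

Put $a_M=p2^{M/2}$. We say that $J'$ *dominates* $J$ if
$$T(J',J)+9\,\mathrm{pen}(J')-\mathrm{pen}(J)\le-a_{L(J)}L(J)^{10}. \tag{6}$$

**Algorithm 1**

*Step 1.* Let $\hat M$ be the smallest integer $M\ge0$ for which some $J'$ of level at most $M$ dominates every $J$ of level greater than $M$. The largest level in $\mathcal J$ always qualifies.

*Step 2.* For $c=(J,L)\in\mathcal C_{\hat M}$, set $q(c)=\mathrm{pen}(c)+a_{\hat M}(\hat M-L)^9$.

*Step 3.* Choose $\hat c=(\hat J,\hat L)\in\mathcal C_{\hat M}$ to minimize
$$\mathrm{crit}(c)=\max_{c'\in\mathcal C_{\hat M}}\{T(c,c')+q(c)-3q(c')\},$$
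breaking ties in a fixed order. Return $\hat J$.

**Remark 3**
Each $\Gamma(P)$ is the value of a convex program. For wavelets with resolutions at most $n$ and fixed $p$, the number of comparisons is bounded by a power of $\log n$, but it grows exponentially with $p$. The numerical constants were chosen to simplify the proofs, and we make no claim about performance in small samples.

## Appendix

**Assumption B.1** The $U_t$ are independent, with $EU_t=0$, $EU_t^2\le\sigma_1^2$ and $E|U_t|\ge\sigma_0>0$.

**Assumption B.2** The vector $m$ is additive and $N(m)\le B$.

**Assumption B.3** $\lim_{H\to\infty}\sup_n\max_{t\le n}E[U_t^2\,1\{|U_t|>H\}]=0$.

Bounded eighth moments and variances bounded below imply the moment conditions in B.1 and B.3. For fixed $p$, Lipschitz components satisfy B.2.

Below, $C$ denotes constants depending only on $B,\sigma_0,\sigma_1$, and $\kappa=B^2+\sigma_1^2$. We use Hoeffding's inequality and the bounded differences inequality (Boucheron, Lugosi and Massart, 2013). We also use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $W$ has independent centred coordinates bounded by $H$ and $P$ is an orthogonal projector of rank $D$, then, with probability at least $1-2e^{-x}$,
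$$\big|\|PW\|^2-E\|PW\|^2\big|\le CH^2(\sqrt{Dx}+x).$$

### Auxiliary results

**Lemma 1**
*For every orthogonal projector $P$, $EQ(P)\le(1+2\kappa)\operatorname{rank}P$. Moreover, for fixed $P,P'$, $w\ge p$, $\lambda>0$ and $x\ge0$, with probability at least $1-13e^{-w-x}$,*
$$|\hat F_w(P,P')-F(P)+F(P')|\le\lambda V+C\,\frac w\lambda\,(1+x)^8 .$$

*Proof.* We have
$$r_t(P)=\sum_{s\ne t}P_{ts}Y_s\big(1\{\tau_s<\tau_t\}-\tau_t\big)-\tau_tP_{tt}Y_t .$$
Given $Y$ and $\tau_t$, the terms of the sum are independent and centred. Hence $E[r_t(P)^2\mid Y]\le\sum_sP_{ts}^2Y_s^2$. Summing over $t$ and using $\sum_tP_{ts}^2=P_{ss}$ gives the first claim.

Write $v^\pm=v^\pm(A)$. Then
$$v_t^+=\tau_t(AY)_t+r_t(P)-r_t(P'),\qquad v_t^-=(AY)_t-v_t^+-A_{tt}Y_t .$$
Since $0\le P_{tt}\le1$ and $|m_t|\le B$, it follows that
$$\|v^\pm\|^2\le CV,\qquad \sum_tP_{tt}^2(U_t^2+\sigma_1^2)\le CV, \tag{7}$$
and likewise for $P'$. We first work with deterministic $u,z>0$.

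*Off-diagonal terms.* The function $y\mapsto[y]_1$ is odd and satisfies $\exp([y]_1)\le1+y+y^2$. Given $\tau$, the variable $v_t^+$ depends only on responses that precede $t$ in the order of $\tau$. For either sign, the partial products of
$$\exp\big\{\pm([v_t^+Y_t]_u-v_t^+m_t)/u-\kappa(v_t^+)^2/u^2\big\},$$
taken in that order, therefore form a supermartingale. The same holds for $v^-$ in the reverse order. Outside an event of probability $4e^{-z}$,
$$\Big|\sum_t[v_t^\pm Y_t]_u-m^Tv^\pm\Big|\le\kappa\|v^\pm\|^2/u+uz. \tag{8}$$

*Diagonal terms.* Let $N^*(y)=\sup_{N(g)\le1}g^Ty$. Suppose that $g_t=\sum_ig^i(X^i_t)$ with $\max_t|g_t|\le1$ and $\sum_i\mathrm{TV}(g^i)^2\le1$. Then $|\sum_ig^i(0)|\le1+\sqrt p$. Summation by parts and the Cauchy–Schwarz inequality give
$$N^*(y)\le(1+\sqrt p)\Big|\sum_ty_t\Big|+\Big(\sum_i\max_{\xi}\Big|\sum_{t:X_t^i\ge\xi}y_t\Big|^2\Big)^{1/2}.$$
Let $\epsilon y=(\epsilon_ty_t)_t$, with independent random signs $\epsilon_t$. Doob's inequality yields $EN^*(\epsilon y)\le4\sqrt p\,\|y\|$. Changing $\epsilon_t$ changes $N^*(\epsilon y)$ by at most $2|y_t|$. The bounded differences inequality thus gives
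$$E\exp\{N^*(\epsilon y)\}\le\exp\{4\sqrt p\,\|y\|+\|y\|^2/2\}\le\exp\{8p+\|y\|^2\}. \tag{9}$$

Put $Z(P)=N^*\big((P_{tt}U_t)_t\big)$. Following Panchenko (2003), take an independent copy $U'$ of $U$ and set $y_t=P_{tt}(U_t-U_t')/u$. By Jensen's inequality,
$$\exp\Big\{Z(P)/u-\sum_tP_{tt}^2(U_t^2+\sigma_t^2)/u^2\Big\}\le E\big[\exp\{N^*(y)-\|y\|^2\}\mid U\big].$$
The $y_t$ are independent and symmetric, so by (9) the right side has mean at most $e^{8p}$. Outside an event of probability $2e^{-z}$ we therefore have
$$Z(P)\le\sum_tP_{tt}^2(U_t^2+\sigma_1^2)/u+u(8p+z), \tag{10}$$
together with the same bound for $P'$.

Taking $g=m$ in the definition of $\Gamma$ gives $\Gamma(P)\le\sum_tP_{tt}U_t^2+wuB^2$. For every additive $g$,
$$\sum_tP_{tt}(Y_t-g_t)^2\ge\sum_tP_{tt}U_t^2-2(B+N(g))Z(P).$$
Hence $\Gamma(P)\ge\sum_tP_{tt}U_t^2-2BZ(P)-Z(P)^2/(wu)$. Since $m_tY_t=Y_t^2-U_t^2-m_tU_t$, we obtain, for every $u>0$,
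$$\Big|\sum_tP_{tt}Y_t^2-\Gamma(P)-\sum_tP_{tt}m_tY_t\Big|\le wuB^2+3BZ(P)+\frac{Z(P)^2}{wu}. \tag{11}$$

*The data-dependent value of $u$.* Let $u_0$ be the power of two in $(1/(2\lambda),1/\lambda]$. Apply (8) and (10) with $u=2^ku_0$ and $z=w+x+|k|$, for all $k\in\mathbb Z$. The total failure probability is at most $13e^{-w-x}$.

Now let $k$ correspond to the value of $u$ used in (4), so that $V\le wu^2$. By (3), (7), (8), (10) and (11), the error of $\hat F_w$ is at most
$$Cwu\,(z/w)^2\le C\,\frac w\lambda\,(1+x)^2\,2^k(1+|k|)^2 .$$
If $k\le0$, this proves the claim. If $k>0$, minimality of $u$ gives $V>wu^2/4$, and so $\lambda V\ge(w/\lambda)4^k/16$. Since $2^k(1+k)^2\le C(4^k)^{3/4}$, Young's inequality gives
$$C(1+x)^22^k(1+k)^2\le4^k/16+C'(1+x)^8,$$
which completes the proof. ∎

**Lemma 2**
*For all $J$ and $j\ge0$,*
$$S_{J^{(0)}}=S_J,\qquad \operatorname{rank}\Pi_j(J)\le p2^{j+1},\qquad D_{J^{(j)}}\le D_J+p2^{j+1}.$$
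*If $0\le j\le L$ and $J$ ranges over the vectors of level at most $L$, then $J^{(j)}$ takes at most $\exp\{p(3+L-j)\}$ values.*

*Proof.* Let $J'=\pi_j(J)$. By construction $J'_i\ge J_i$ and $d_i(J_i')\le d_i(J_i)+2^j-1$. The space $W$ used at step $i$ contains $W_0=\sum_{l<i}E_{l,J_l}$, so
$$d_i(J_i)\le\dim(W_0+E_{i,J_i})-\dim W_0 .$$
Summing over $i$ gives $D_{J'}=\sum_id_i(J_i')\le D_J+p(2^j-1)$. The first three assertions follow.

The integers $\alpha_1,\dots,\alpha_p$ determine $J_1',\dots,J_p'$ successively, and $2^j\sum_i\alpha_i\le D_{J'}$. If $L(J)\le L$ and $j\le L$, then $D_{J^{(j)}}\le3p2^L$. The number of possible $J^{(j)}$ is therefore at most
$$\binom{3p2^{L-j}+p}{p}\le(4e\,2^{L-j})^p\le e^{p(3+L-j)}.\qquad∎$$

For $M\ge0$ such that $\mathcal C_M$ is nonempty, put
$$\eta_M=2^{-M/2}/4,\qquad b_M=\min\{b(J):D_J\le2p2^M\}.$$
Note that $\Lambda(c)\ge b_M\ge0$ for $c\in\mathcal C_M$.

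**Lemma 3**
*For each such $M$ there is a random variable $\zeta_M\ge1$, with $E\zeta_M^4\le C$, such that for all $c,c'\in\mathcal C_M$,*
$$|T(c,c')-\Lambda(c)+\Lambda(c')|\le e_M(c)+e_M(c'),$$
*where, for $c=(J,L)$,*
$$e_M(c)=\mathrm{pen}(c)+a_M(M-L)^9+\eta_M\{\Lambda(c)-b_M\}+a_M\zeta_M .$$

*Proof.* Fix $x\ge0$ and apply Lemma 1 to two families of pairs.

The first family consists of the pairs $(0,\Pi_j(J))$ with $L(J)\le L\le M$ and $j<L$. Here we use $w=6p(L-j)$ and $\lambda=2^{-j/2}/2$, with $x+M-L$ in place of $x$.

The second consists of the pairs $(P_{J^{(L)}},P_{J'^{(L')}})$ with $(J,L),(J',L')\in\mathcal C_M$. Here we use $w=6p$ and $\lambda=2^{-M/2}/16$, with $x+(M-L)+(M-L')$ in place of $x$.

The projector $\Pi_j(J)$ is determined by $j$ and $J^{(j)}$. By Lemma 2, the probability that any of these bounds fails is at most
$$13e^{-x}\Big\{\sum_{L\le M}\sum_{j<L}e^{p(3-5(L-j))-(M-L)}+\sum_{L,L'\le M}e^{-(M-L)-(M-L')}\Big\}\le Ce^{-x}.$$
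Let $\xi$ be the smallest $x\ge0$ for which all the bounds hold. Then $P(\xi>x)\le Ce^{-x}$.

Write $\mathrm{pen}_1(c)$ for the sum in (5) and $\mathrm{pen}_2(c)$ for its last term. We have $F(P_J)=F(\bar P_c)-\sum_{j<L}F(\Pi_j(J))$ and $\sum_{j<L}p(L-j)2^{j/2}\le Ca_L$. Hence
$$|G(c)-F(P_J)+F(\bar P_c)|\le\tfrac12\mathrm{pen}_1(c)+Ca_M(1+\xi+M-L)^8. \tag{12}$$

With $\lambda=2^{-M/2}/16$, the error of $\hat F_{6p}(\bar P_c,\bar P_{c'})$ is at most
$$\lambda\|(\bar P_c-\bar P_{c'})Y\|^2+\mathrm{pen}_2(c)+\mathrm{pen}_2(c')+Ca_M(1+\xi+2M-L-L')^8. \tag{13}$$
Let $I$ be the coordinatewise maximum of $J$ and $J'$. Then $S_I=S_J+S_{J'}$ has dimension at most $2p2^M$, so
$$\|P_JY-P_Im\|^2=\Lambda(J)-b(I)\le\Lambda(J)-b_M,$$
and likewise for $J'$. Also $\|(\bar P_c-P_J)Y\|^2=\sum_{j<L}\|\Pi_j(J)Y\|^2$. Split $(\bar P_c-\bar P_{c'})Y$ into four terms by passing through $P_JY$, $P_Im$ and $P_{J'}Y$. The first term of (13) is then at most
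$$\tfrac14\{\mathrm{pen}_1(c)+\mathrm{pen}_1(c')\}+\eta_M\{\Lambda(c)+\Lambda(c')-2b_M\}.$$
Add (12) for $c$ and for $c'$ to (13), and use $Cy^8\le y^9+C'$ for $y\ge0$. The lemma follows with $\zeta_M=C(1+\xi)^8$. ∎

**Lemma 4**
*Let $h\ge0$ be a function on $\mathcal C_{\hat M}$, let $0\le\eta\le1/4$ and $\delta\ge0$, and put $e=q+\eta h+\delta$. Suppose that $|T(c,c')-h(c)+h(c')|\le e(c)+e(c')$ for all $c,c'\in\mathcal C_{\hat M}$. Then, for every $c\in\mathcal C_{\hat M}$,*
$$h(\hat c)\le(1+6\eta)h(c)+8q(c)+6\delta .$$

*Proof.* Let $c^\circ$ minimize $(1-\eta)h+2q$. Then
$$\mathrm{crit}(c^\circ)\le(1+\eta)h(c^\circ)+2q(c^\circ)+2\delta-\min\{(1-\eta)h+2q\}=2\eta h(c^\circ)+2\delta,$$
and $h(c^\circ)\le h(c)+2q(c)/(1-\eta)$. On the other hand,
$$\mathrm{crit}(\hat c)\ge(1-\eta)h(\hat c)-(1+\eta)h(c)-4q(c)-2\delta .$$
Since $\mathrm{crit}(\hat c)\le\mathrm{crit}(c^\circ)$, we get
$$(1-\eta)h(\hat c)\le(1+3\eta)h(c)+\frac{4q(c)}{1-\eta}+4\delta .$$
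Divide by $1-\eta\ge3/4$. ∎

**Lemma 5**
*Let $H\ge2\sigma_1$ and $\nu_t=E[U_t^2\,1\{|U_t|\le H\}]-2\sigma_1^4/H^2$. For each $M\ge1$, with probability at least $1-4e^{-M}$, every $J$ of level $M$ satisfies*
$$\|P_JU\|^2\ge\sum_t(P_J)_{tt}\nu_t-CH^2Ma_M .$$

*Proof.* Fix a projector $P$ of rank $D$, and let $I=\{t:|U_t|\le H\}$. Condition on $I$ and on $(U_t)_{t\notin I}$, and write $U=\mu+W$, where $\mu$ is the conditional mean. The $W_t$ are then independent and centred, and each lies in an interval of length $2H$. Their variances are $\omega_t1\{t\in I\}$, where $\omega_t=\mathrm{Var}(U_t\mid|U_t|\le H)\le H^2$.

By Hoeffding's inequality, outside probability $e^{-x}$,
$$\|P\mu\|^2+2(P\mu)^TW\ge\|P\mu\|^2-2H\|P\mu\|\sqrt{2x}\ge-2H^2x .$$
By the Hanson–Wright inequality, outside probability $2e^{-x}$,
$$\|PW\|^2\ge\sum_{t\in I}P_{tt}\omega_t-CH^2(\sqrt{Dx}+x).$$
Now remove the conditioning. Since $\sum_tP_{tt}^2\le D$, Hoeffding's inequality gives, outside probability $e^{-x}$,
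$$\sum_{t\in I}P_{tt}\omega_t\ge\sum_tP_{tt}\,\omega_tP(|U_t|\le H)-H^2\sqrt{Dx}.$$
We have $P(|U_t|\le H)\ge1/2$, and $|E[U_t1\{|U_t|\le H\}]|\le\sigma_1^2/H$ because $EU_t=0$. Thus $\omega_tP(|U_t|\le H)\ge\nu_t$.

By Lemma 2 with $j=0$, there are at most $e^{p(3+M)}$ distinct projectors $P_J$ of level $M$. Take a union bound with $x=p(3+M)+M\le5pM$, and use $D\le p2^M$. ∎

### Proof of Theorem 1

Write $\Lambda^*=\Lambda(J^*)$ and $L^*=L(J^*)$. Let $L^\circ$ be the smallest integer $L\ge L^*$ with $p2^L\ge R^*$. Since $R^*\ge\sigma_0^2D_{J^*}$, we have $p2^{L^\circ}\le C(R^*+p)$. It therefore suffices to prove
$$E\Lambda(\hat J)-R^*\le Ca_{L^\circ}. \tag{14}$$

*Step 1: the penalty of the oracle.* If $S_J\supset S_{J^*}$, the inequality $R(J^*)\le R(J)$ gives
$$\|(P_J-P_{J^*})m\|^2=b(J^*)-b(J)\le\sigma_1^2(D_J-D_{J^*}).$$
Apply this to $J=(J^*)^{(j+1)}$. By Lemma 2, $\|\Pi_j(J^*)m\|^2\le\sigma_1^2p2^{j+2}$. Lemmas 1 and 2 now give
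$$E\,\mathrm{pen}(J^*,L)\le C\sum_{j<L}p2^{j/2}+Cp2^{L/2}\le Ca_L,\qquad L\ge L^*. \tag{15}$$
Moreover $R^*\le b_M+2\sigma_1^2p2^M$. For $M\ge L^*$, the nonnegative variable
$$\Delta_M=\mathrm{pen}(J^*,M)+\eta_M(\Lambda^*-b_M)+a_M\zeta_M$$
therefore satisfies $E\Delta_M\le Ca_M$.

*Step 2: the case $L^*\le\hat M\le L^\circ$.* Let $M=\hat M$. By Lemma 3, Lemma 4 applies with $h=\Lambda-b_M$, $\eta=\eta_M$ and $\delta=a_M\zeta_M$. Taking $c=(J^*,M)$ gives
$$\Lambda(\hat J)-\Lambda^*\le8\Delta_M .$$

*Step 3: the case $\hat M<L^*$.* Some $J'$ of level at most $\hat M$ dominates $J^*$. Use Lemma 3 with $M=L^*$, and put
$$h=\Lambda-b_M,\qquad \eta=\eta_M,\qquad \delta=a_M(\zeta_M+M^9).$$
On $\mathcal C_M$ we have $e_M\le\mathrm{pen}+\eta h+\delta$. Hence (6) implies
$$(1-\eta)h(J')+8\,\mathrm{pen}(J')\le(1+\eta)h(J^*)+2\,\mathrm{pen}(J^*)+2\delta-a_MM^{10}. \tag{16}$$
Since $\mathcal C_{\hat M}\subset\mathcal C_M$ and $q\ge\mathrm{pen}$, Lemma 4 applies with these $h,\eta,\delta$. Also $q(J')\le\mathrm{pen}(J')+\delta$, so
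$$h(\hat c)\le(1+6\eta)h(J')+8\,\mathrm{pen}(J')+14\delta .$$
Multiply (16) by $(1+6\eta)/(1-\eta)$, which lies in $[1,1+10\eta]$, and substitute. This gives
$$\Lambda(\hat J)-\Lambda^*\le C\Delta_{M}+a_M(CM^9-M^{10})\le C'\Delta_{L^*}.$$

Steps 2 and 3 together yield
$$E\big[(\Lambda(\hat J)-\Lambda^*)1\{\hat M\le L^\circ\}\big]\le C\sum_{M=L^*}^{L^\circ}a_M\le Ca_{L^\circ}. \tag{17}$$

*Step 4: the upper tail of $\hat M$.* For $M>L^\circ$, let $A_M$ be the event that some $J$ of level $M$ is not dominated by $J^*$. For such a $J$, Lemma 3 and the failure of (6) give
$$\tfrac34\Lambda(J)\le\tfrac54\Lambda^*+10\,\mathrm{pen}(J^*)+2a_M(\zeta_M+M^{10}). \tag{18}$$
For $H\ge\sigma_1^2/\sigma_0$ we have $E[U_t^21\{|U_t|\le H\}]\ge(\sigma_0-\sigma_1^2/H)^2$. We can thus fix $H$, depending only on $\sigma_0$ and $\sigma_1$, so that $\nu_t\ge\sigma_0^2/2$ for all $t$.

A vector of level $M\ge1$ has $D_J>p2^{M-1}$. By Lemma 5 there is a constant $M_0$ such that, for $M\ge M_0$ and outside probability $4e^{-M}$, every such vector has $\Lambda(J)\ge\sigma_0^2p2^M/8$. Increase $M_0$ so that also $2a_MM^{10}\le\sigma_0^2p2^M/32$ for $M\ge M_0$. Then (18), (15) and Markov's inequality give
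$$P(A_M)\le4e^{-M}+\frac{C(R^*+a_{L^*})}{p2^M}+C2^{-2M}E\zeta_M^4\le C2^{L^\circ-M}.$$
After enlarging $C$, the final bound also holds for $L^\circ<M<M_0$.

If $\hat M\ge M>L^\circ$, then $J^*$ fails to dominate some vector of level at least $M$. Therefore
$$P(\hat M\ge M)\le\sum_{M'\ge M}P(A_{M'})\le C2^{L^\circ-M},\qquad M>L^\circ. \tag{19}$$

*Step 5: the case $\hat M=M>L^\circ$.* Apply Lemma 4 as in Step 2, now with $c=(J^*,L^\circ)$. We get
$$\Lambda(\hat J)-\Lambda^*\le6\eta_{L^\circ}\Lambda^*+8\,\mathrm{pen}(J^*,L^\circ)+8a_M\{(M-L^\circ)^9+\zeta_M\}.$$
The first two terms do not depend on $M$ and have expectation at most $Ca_{L^\circ}$. By Hölder's inequality and (19), the last term contributes at most
$$C\sum_{k\ge1}a_{L^\circ}2^{k/2}\big(k^92^{-k}+2^{-3k/4}\big)\le Ca_{L^\circ}.$$
Together with (17), this proves (14). ∎

### Proof of Theorem 2

We first show that, for every $\varepsilon>0$,
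$$P\{\Lambda(J)\ge(1-\varepsilon)R(J)\text{ for all }J\in\mathcal J\}\to1. \tag{20}$$
Choose integers $M_n\to\infty$ with $p2^{M_n}=o(R^*)$. If $L(J)\le M_n$, then
$$\Lambda(J)\ge b(J)\ge R(J)-\sigma_1^2p2^{M_n}\ge(1-o(1))R(J),$$
uniformly in $J$.

By B.3, we can fix $H$ so that $\nu_t\ge\sigma_t^2-\varepsilon\sigma_0^2/2$ for all $t$ and $n$. If $L(J)=M>M_n$, then $Ma_M\le2M2^{-M/2}D_J=o(D_J)$, uniformly. Apply Lemma 5 to all these levels. For large $n$, outside probability $Ce^{-M_n}$, all such $J$ satisfy
$$\Lambda(J)\ge R(J)-\varepsilon\sigma_0^2D_J\ge(1-\varepsilon)R(J).$$
This proves (20).

Let $\rho_n=\Lambda(\hat J)/R^*\ge0$. Theorem 1 gives $\limsup E\rho_n\le1$, and (20) gives $E(1-\rho_n)_+\to0$. Hence $E|\rho_n-1|\to0$. On the event in (20),
$$1-\varepsilon\le\frac{\min_J\Lambda(J)}{R^*}\le\rho_n,\qquad 1\le\frac{R(\hat J)}{R^*}\le\frac{\rho_n}{1-\varepsilon}.$$
The three limits in Definition 1 follow. ∎

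### Proof of Theorem 3

Put $k=2^L$ and $d=p(k-1)$. Because the design is balanced, the constant vector and the Haar wavelets of depth less than $G$ in the $p$ coordinates are mutually orthogonal in $\mathbb R^n$. Normalize them.

Let $m=m_\theta$ have coefficients $\theta=(\theta_1,\dots,\theta_p)$ on the wavelets of depth less than $L$, with $\theta_i\in\mathbb R^{k-1}$, and let its other coefficients vanish. Replacing each $\tilde J_i$ by $\min(\tilde J_i,L)$ cannot increase the loss, so we may assume $\tilde J_i\le L$. The excess risk
$$\mathcal E(\theta)=E_\theta\Lambda(\tilde J)-R^*(\theta)$$
is then at most $\|\theta\|^2+d+1$.

Give $\theta$ the standard normal prior. A coefficient whose empirical value is $y$ has posterior law $\mathcal N(y/2,1/2)$. Its posterior expected loss is $y^2/4+1/2$, whether it is kept or discarded, and this quantity has mean one. Counting also the constant direction, every such rule has average risk $1+d$.

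Choosing $J_i\in\{0,L\}$ separately for each $i$ shows that
$$R^*(\theta)\le1+\sum_i\min(\|\theta_i\|^2,k-1)\le pk .$$
There is an absolute $c_0>0$ such that $E(l-\chi_l^2)_+\ge c_0\sqrt l$ for all $l\ge1$. Indeed, the ratio is positive for each $l$ and has a positive limit by the central limit theorem. Thus
$$E\mathcal E(\theta)\ge c_0p\sqrt{k-1}.$$
By the exponential tail of the chi-square law, there is an absolute $C_0$ such that, for all $d\ge1$,
$$E\big[(\|\theta\|^2+d+1)1\{\|\theta\|^2>C_0d\}\big]\le c_0/2 .$$
Hence some $\theta$ with $\|\theta\|^2\le C_0d$ has $\mathcal E(\theta)\ge(c_0/2)p\sqrt{k-1}\ge c\,p2^{L/2}$.

The $i$th component of $m_\theta$ is a step function on $k$ cells, and its values have Euclidean norm $\sqrt{k/n}\,\|\theta_i\|$. Its total variation is at most $2k\|\theta_i\|/\sqrt n$. Also $\max_t|m_t|\le\sqrt{pk/n}\,\|\theta\|$. Consequently $N(m_\theta)^2\le4C_0(pk)^3/n$, which is at most one when $n\ge4C_0(pk)^3$. ∎

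### Proof of Proposition 1

Let $n$ run through the powers of two. Let the $X_t$ be independent, with density $1/10$ on $\{x^1<1/2\}$ and $19/10$ on the rest of $[0,1]^2$. Take $m(x)=x^1$. Given the design, let the $U_t$ be independent centred normal variables, with variance $41$ if $X_t^1<1/2$ and variance $1$ otherwise.

Let GCV choose between the Haar resolutions $(K_0,K_0)$ and $(n/32,1)$, where $K_0\asymp n^{1/3}$ is a power of two. Assumptions A.1–A.6 of Amato and Antoniadis (2001) hold with $\beta_1=\beta_2=1$. For resolutions $(K_1,K_2)$ with projector $P$, the criterion is
$$\mathrm{GCV}=\frac{n^{-1}\|Y-PY\|^2}{\{1-(K_1+K_2)/n\}^2}.$$

We have $n^{-1}\|U\|^2\to41/20+19/20=3$ in probability. For both models,
$$\|m-Pm\|^2=o(n),\qquad \|PU\|^2=\sum_tP_{tt}\sigma_t^2+O_P(\sqrt n).$$
The criterion of the smaller model therefore tends to $3$.

In the larger model, $P$ averages over cells in the first coordinate. There are $n/64$ cells in $\{x^1<1/2\}$, each of probability $3.2/n$. By the bounded differences inequality, the proportion of them that are occupied tends to $1-e^{-3.2}>0.95$ in probability. Each occupied cell contributes $41$ to $\sum_tP_{tt}\sigma_t^2$, and $41\times0.95/64>0.6$.

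With probability tending to one, the larger model thus has $n^{-1}\|PU\|^2>0.6$, and its criterion is at most $2.4\,(32/31)^2+o(1)<2.6$. GCV then selects it, and the average squared error exceeds $0.6$. ∎

## References

Amato, U. and Antoniadis, A. (2001) Adaptive wavelet series estimation in separable nonparametric regression models. Statistics and Computing, 11, 373–394.

Andrews, D.W.K. (1991) Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. Journal of Econometrics, 47, 359–377.

Baraud, Y. (2000) Model selection for regression on a fixed design. Probability Theory and Related Fields, 117, 467–493.

Bartl, D. and Mendelson, S. (2025) Uniform mean estimation via generic chaining. Preprint.

Bellec, P.C. and Yang, D. (2019) The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

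Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 42, 273–325.

Boucheron, S., Lugosi, G. and Massart, P. (2013) Concentration inequalities: a nonasymptotic theory of independence, Oxford University Press, Oxford.

Catoni, O. (2012) Challenging the empirical mean and empirical variance: a deviation study. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 48, 1148–1185.

Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the interval and fast wavelet transforms. Applied and Computational Harmonic Analysis, 1, 54–81.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026) Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Kneip, A. (1994) Ordered linear smoothers. Annals of Statistics, 22, 835–866.

Lepski, O.V. (1991) On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and its Applications, 35, 454–466.

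Li, K.-C. (1987) Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Annals of Statistics, 15, 958–975.

Lugosi, G. and Mendelson, S. (2020) Risk minimization by median-of-means tournaments. Journal of the European Mathematical Society, 22, 925–965.

Navarro, F. and Saumard, A. (2017) Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. ESAIM: Probability and Statistics, 21, 412–451.

Panchenko, D. (2003) Symmetrization approach to concentration inequalities for empirical processes. Annals of Probability, 31, 2068–2081.

Rudelson, M. and Vershynin, R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability, 18, no. 82.

Stone, C.J. (1985) Additive regression and other nonparametric models. Annals of Statistics, 13, 689–705.
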